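# A SHORT CONSISTENCY PROOF FOR MINIMUM-ENTROPY REGRESSION WITH SYMMETRIC ERRORS AND A FINITELY SUPPORTED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pronzato and Thierry estimate the parameters of a nonlinear regression model by minimising the truncated entropy of a kernel estimate built from the symmetrized residuals. For a finitely supported design and a smooth symmetric error density, they obtain a strongly consistent sequence of local minima. We give a short proof of this theorem. Up to a vanishing boundary term, the criterion is the sum of a quantity free of the parameters and a bounded Jensen–Shannon divergence, to which Fatou's lemma applies. The error density need only be symmetric and uniformly continuous, and the truncation level may tend to infinity at any speed. When the parameters are globally identifiable and the kernel has a finite first moment, the argument also covers the untruncated estimator.

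*Key words and phrases.* Nonlinear regression, minimum entropy, kernel estimate, Jensen–Shannon divergence, strong consistency.

## 1. INTRODUCTION

Suppose that we observe

$$y_i=\eta(\bar\theta,\xi_i)+\epsilon_i\,,\quad i=1,\ldots,n\,, \tag{1.1}$$

where $\bar\theta$ is an unknown point of a compact set $\Theta\subset\mathbb R^p$ and the errors $\epsilon_i$ are i.i.d. with an unknown density $f$. From the residuals $e_i(\theta)=y_i-\eta(\theta,\xi_i)$, a kernel $K$ and a bandwidth $h_n$, form the symmetrized density estimate

$$\hat f_n(x,\theta)=\frac1{2nh_n}\sum_{i=1}^n\left\{K\left[\frac{x-e_i(\theta)}{h_n}\right]+K\left[\frac{x+e_i(\theta)}{h_n}\right]\right\}.$$

Write $\phi(t)=-t\log t$, with $\phi(0)=0$. Pronzato and Thierry [11] estimate $\bar\theta$ by minimising the truncated entropy

$$J_n(\theta)=\int_{-A_n}^{A_n}\phi[\hat f_n(x,\theta)]\,dx\,, \tag{1.2}$$

which they denote by $J_e^s(\theta,A_n,h_n)$. The following assumptions are in force throughout.

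- **A1.** The density $f$ is even and uniformly continuous. (It is then bounded and tends to zero at infinity.)
- **A2.** The kernel $K$ is an even, positive, continuously differentiable probability density, with $\int|K'|<\infty$.
- **A3.** The sequence $\{\xi_i\}$ is independent of $\{\epsilon_i\}$ and takes $m<\infty$ values $\xi^1,\ldots,\xi^m$. The number $n_j$ of indices $i\le n$ with $\xi_i=\xi^j$ satisfies $n_j/n\to w_j>0$ almost surely (a.s.), for constants $w_j$.
- **A4.** The point $\bar\theta$ is interior to $\Theta$. The functions $\eta(\cdot,\xi^j)$ are continuous on $\Theta$ and continuously differentiable near $\bar\theta$, and their gradients at $\bar\theta$ span $\mathbb R^p$.
- **A5.** As $n\to\infty$, $h_n\to0$, $nh_n^2/\log n\to\infty$ and $A_n\to\infty$.

The main result of [11], Theorem 5.4, states that $J_n$ has a sequence of stationary points which converges a.s. to $\bar\theta$ and consists of local minima for large $n$. It is stated for $h_n=n^{-1/7}$ and $A_n=H^{-1}(n^{1/48})$, where $H$ is an increasing function bounding the reciprocal of the limiting residual density. Its hypotheses imply A1–A5, see Remark 3.4. The proof in [11] extends the exponential inequalities of Schuster [13] to $\hat f_n$ and its first two derivatives in $\theta$. It then follows Dmitriev and Tarasenko [2] to obtain the convergence of the gradient and Hessian of $J_n$, and identifies the limiting Hessian with the Fisher information matrix.

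A natural alternative is to compare values of the criterion, in the manner of Wald [14], using the fact that convolution increases entropy, see [3, 11]. As we recall it, this is the line taken in the sequels [12, 15], whose full texts we have not been able to consult. It is also the approach of Fan, Hu, Wu and Zhou [5] for Rényi's entropy of order two. For Shannon's entropy, the difficulty is to show that the estimated entropy converges, because $\phi(t)/t$ is unbounded near zero. This is handled either by tail conditions, as in [6], or by tying the truncation to a rate of convergence of the density estimate, as in [2].

The proof given here avoids estimating the entropy. Changing $\theta$ only translates the $2m$ kernel estimates of which $\hat f_n$ is a mixture. Their individual entropies, which contain the whole difficulty with the tails, therefore cancel when two values of $\theta$ are compared. What remains is the bounded Jensen–Shannon divergence of Lin [7]. The underlying identity is the classical decomposition of an entropy into a conditional entropy and a mutual information, used for the true distribution of residuals in [6]. Our contribution is to apply it to the kernel estimate itself, before taking any limit. A related idea is Beran's estimator of location [1], which minimises the Hellinger distance between a density estimate and its reflection.

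Section 2 sets up the decomposition. Section 3 proves the theorem, using only the Dvoretzky–Kiefer–Wolfowitz inequality and elementary measure theory, and then treats the untruncated estimator. Section 4 concludes.

## 2. SOME PROPERTIES OF THE ENTROPY OF A MIXTURE

In what follows, $j$ runs over $1,\ldots,m$ and $k$ over $\pm1,\ldots,\pm m$. Define

$$\pi_{\pm j}=\frac{w_j}2\,,\qquad d_{\pm j}(\theta)=\pm[\eta(\bar\theta,\xi^j)-\eta(\theta,\xi^j)]\,,\qquad q_{n,\pm j}(x)=\frac1{nw_jh_n}\sum_{i\le n:\ \xi_i=\xi^j}K\left(\frac{x\mp\epsilon_i}{h_n}\right).$$

The functions $q_{n,k}$ do not depend on $\theta$. Since $e_i(\theta)=\epsilon_i+d_j(\theta)$ when $\xi_i=\xi^j$,

$$\hat f_n(x,\theta)=\sum_k\pi_k\,q_{n,k}[x-d_k(\theta)]\,. \tag{2.1}$$

For a vector $\mathbf a=(a_k)$ of nonnegative numbers, put $\bar a=\sum_k\pi_ka_k$ and

$$G(\mathbf a)=\phi(\bar a)-\sum_k\pi_k\phi(a_k)=\sum_{k:\ a_k>0}\pi_ka_k\log\frac{a_k}{\bar a}\,.$$

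The function $G$ is continuous. By strict concavity of $\phi$ it is nonnegative, and vanishes exactly when all the $a_k$ are equal. Since $a_k\le\bar a/\pi_k$, we obtain

$$0\le G(\mathbf a)\le C\,\bar a\,,\qquad C=-\log\min_k\pi_k\,. \tag{2.2}$$

Let $\mathbf q_n(x,\theta)$ and $\mathbf f(x,\theta)$ be the vectors with components $q_{n,k}[x-d_k(\theta)]$ and $f[x-d_k(\theta)]$ respectively. By (2.1), the definition of $G$ and a change of variable,

$$J_n(\theta)=\int_{-A_n}^{A_n}G[\mathbf q_n(x,\theta)]\,dx+\sum_k\pi_k\int_{-A_n-d_k(\theta)}^{A_n-d_k(\theta)}\phi[q_{n,k}(x)]\,dx\,. \tag{2.3}$$

In the last sum, $\theta$ appears only in the limits of integration. The population counterpart of the first term is

$$D(\theta)=\int_{-\infty}^{\infty}G[\mathbf f(x,\theta)]\,dx\,,$$

the Jensen–Shannon divergence of the translates $f[\,\cdot-d_k(\theta)]$. By (2.2), $0\le D(\theta)\le C$. Moreover,

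$$D(\theta)=0\iff d_1(\theta)=\cdots=d_m(\theta)=0\,. \tag{2.4}$$

Indeed, if $D(\theta)=0$, the continuous nonnegative integrand vanishes everywhere, so that $f[x-d_j(\theta)]=f[x+d_j(\theta)]$ for all $x$ and $j$. A probability density has no nonzero period, hence $d_j(\theta)=0$. The converse is clear.

## 3. ASYMPTOTIC BEHAVIOUR OF THE ESTIMATOR

### 3.1. Almost sure behaviour of the centred criterion

We use the Dvoretzky–Kiefer–Wolfowitz inequality [4], with Massart's constant [8]: if $F_N$ is the empirical distribution function of $N$ i.i.d. real variables with distribution function $F$, then

$$\mathrm{Prob}\{\|F_N-F\|_\infty>t\}\le2\exp(-2Nt^2)\,,\quad t>0\,. \tag{3.1}$$

The first lemma is the only probabilistic step, and it does not involve $\theta$. The argument is Nadaraya's [9], and is included for completeness.

**Lemma 3.1.** *With probability one, $\|q_{n,k}-f\|_\infty\to0$ for every $k$.*

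*Proof.* Since $f$ is even and $q_{n,-j}(x)=q_{n,j}(-x)$, it suffices to take $k=j>0$. Condition on the design. Let $F$ be the distribution function of the errors and $F_{n,j}$ the empirical distribution function of the $n_j$ errors at $\xi^j$. By (3.1) with $t=(\log n/n_j)^{1/2}$ and the Borel–Cantelli lemma, $\|F_{n,j}-F\|_\infty=O[(\log n/n)^{1/2}]$ a.s. Integration by parts and A5 then give, a.s. and uniformly in $x$,

$$\frac{nw_j}{n_j}\,q_{n,j}(x)-\int K(u)f(x-h_nu)\,du=\frac1{h_n}\int K'(u)\,(F_{n,j}-F)(x-h_nu)\,du\longrightarrow0\,.$$

The integral on the left tends to $f(x)$ uniformly, because $f$ is bounded and uniformly continuous. Finally, $nw_j/n_j\to1$. $\square$

From now on we fix an outcome for which the conclusion of Lemma 3.1 holds. We centre the criterion by

$$c_n=\sum_k\pi_k\int_{-A_n}^{A_n}\phi[q_{n,k}(x)]\,dx\,,$$

which does not depend on $\theta$ and need not converge.

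**Lemma 3.2.** *If $\theta_n\to\theta$ in $\Theta$, then $J_n(\theta_n)-c_n\to D(\theta)$.*

*Proof.* Apply (2.3) at $\theta_n$, and let $R=\max_k\max_\Theta|d_k|$. The last sum in (2.3) differs from $c_n$ by at most

$$2R\,\max_k\sup_{|x|\ge A_n-R}|\phi[q_{n,k}(x)]|\,.$$

This tends to zero, because $q_{n,k}\to f$ uniformly, $f$ vanishes at infinity, and $\phi(t)\to0$ as $t\to0$.

The first term in (2.3) is $\int u_n$, where $u_n(x)=G[\mathbf q_n(x,\theta_n)]\,\mathbf 1\{|x|\le A_n\}$. By Lemma 3.1 and continuity, $\mathbf q_n(x,\theta_n)\to\mathbf f(x,\theta)$ for each $x$. Hence $u_n(x)\to G[\mathbf f(x,\theta)]$, and the probability densities $v_n=\hat f_n(\cdot,\theta_n)$ converge pointwise to the probability density $\sum_k\pi_kf[\,\cdot-d_k(\theta)]$. By (2.1) and (2.2), $0\le u_n\le Cv_n$. Applying Fatou's lemma to $u_n$ and to $Cv_n-u_n$, as in Pratt [10], we get

$$D(\theta)\le\liminf_n\int u_n\qquad\text{and}\qquad C-D(\theta)\le C-\limsup_n\int u_n\,.$$

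Thus $\int u_n\to D(\theta)$. $\square$

### 3.2. Strong consistency

**Theorem 3.3.** *Under A1–A5, there is a sequence $\{\hat\theta_n\}$ such that, with probability one, $\hat\theta_n\to\bar\theta$ and, for all $n$ larger than some (random) $n_0$, $\hat\theta_n$ is a local minimum of $J_n$ and satisfies $\nabla J_n(\hat\theta_n)=\mathbf 0$. One may take for $\hat\theta_n$ any minimiser of $J_n$ over a fixed, sufficiently small closed ball centred at $\bar\theta$.*

*Proof.* By A4, the map $(d_1,\ldots,d_m)$ vanishes at $\bar\theta$ and has an injective derivative there. So $\bar\theta$ is its only zero in a small closed ball $\mathcal B\subset\Theta$ centred at $\bar\theta$, on which we may also suppose that the $d_j$ are continuously differentiable. As $K$ is positive and $A_n$ is finite, $J_n$ is continuously differentiable on $\mathcal B$. Let $\hat\theta_n$ minimise $J_n$ over $\mathcal B$. (The lexicographically smallest minimiser is a measurable choice.)

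Suppose that a subsequence of $\{\hat\theta_n\}$ converges to $\theta^*\in\mathcal B$. Along this subsequence, Lemma 3.2 gives

$$0\ge J_n(\hat\theta_n)-J_n(\bar\theta)\longrightarrow D(\theta^*)-D(\bar\theta)=D(\theta^*)\ge0\,.$$

By (2.4) and the choice of $\mathcal B$, $\theta^*=\bar\theta$. Since $\mathcal B$ is compact, $\hat\theta_n\to\bar\theta$. For large $n$, $\hat\theta_n$ is therefore interior to $\mathcal B$, so it is a local minimum of $J_n$ and the gradient vanishes there. $\square$

**Remark 3.4.** Theorem 3.3 contains Theorem 5.4 of [11], whose hypotheses give A1–A5 as follows.

- There $f$ is even with a bounded derivative, which gives A1.
- The kernel is an even positive density, $K'$ has bounded variation and $K''$ is continuous, so that $\int|K''|<\infty$. Taylor's formula $K'(y)=K(y+1)-K(y)-\int_0^1(1-t)K''(y+t)\,dt$ then shows that $\int|K'|<\infty$, which gives A2.
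- The design points are i.i.d. with finite support and independent of the errors, which gives A3 by the strong law of large numbers.
- The response is twice continuously differentiable in $\theta$, and positive definiteness of the Fisher information matrix gives the spanning condition in A4. That $\bar\theta$ is interior to $\Theta$ is implicit in [11], where the proof takes place on balls centred at $\bar\theta$.
- For $h_n=n^{-1/7}$ we have $nh_n^2=n^{5/7}$. Since $H$ is real-valued and increasing, $H(A_n)=n^{1/48}$ forces $A_n\to\infty$. This gives A5.

**Remark 3.5.** Strict positivity of $K$ served only to differentiate $J_n$. The theorem also holds for a kernel that is allowed to vanish, provided $K''$ is bounded, as it is in [11]. Indeed, $0\le K(y)+tK'(y)+t^2\|K''\|_\infty/2$ for all $t$, so $(K')^2\le2\|K''\|_\infty K$. For fixed $n$, this gives $\|\nabla_\theta\hat f_n\|\le L\hat f_n^{1/2}$ on $\mathbb R\times\mathcal B$, for some constant $L$. Since $\log(1+s)\le\sqrt s$, the gradient of $\phi(\hat f_n+\delta)$, $\delta>0$, is within $L\sqrt\delta$ of $-(1+\log\hat f_n)\nabla_\theta\hat f_n$, read as $\mathbf 0$ where $\hat f_n=0$. Letting $\delta\to0$ shows that $\phi(\hat f_n)$, and hence $J_n$, is continuously differentiable.

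The proof did not depend on how fast $A_n$ grows. In fact the truncation can be removed, a case left open in [11, Remark 5.7].

**Corollary 3.6.** *Assume A1–A5, and suppose that $\bar\theta$ is the only $\theta\in\Theta$ with $\eta(\theta,\xi^j)=\eta(\bar\theta,\xi^j)$ for all $j$. Then, with probability one, every sequence of minimisers of $J_n$ over $\Theta$ converges to $\bar\theta$. If $\int|y|K(y)\,dy<\infty$, the same holds when $A_n=\infty$ for all $n$.*

*Proof.* For finite $A_n$, repeat the convergence argument of Theorem 3.3 with $\Theta$ in place of $\mathcal B$.

Now let $A_n=\infty$. Each $q_{n,k}$ is bounded and integrable, with a finite first moment. The inequalities $-t^2\le\phi(t)\le|x|t+e^{-|x|}$, valid for all $t\ge0$ and all $x$, show that $\phi(q_{n,k})$ is integrable. Thus (2.3) still holds, and its last sum is exactly $c_n$. Its first term is lower semicontinuous in $\theta$ by Fatou's lemma, so minimisers exist. The second paragraph of the proof of Lemma 3.2 and the convergence argument of Theorem 3.3 then apply unchanged. $\square$

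**Remark 3.7.** We have not assumed that $f$ has finite entropy. For instance, the density proportional to $(2+x^2)^{-1/2}[\log(2+x^2)]^{-2}$ satisfies A1 and has infinite entropy. The divergence $D$ is bounded by $C$ in this case as in any other.

## 4. CONCLUSIONS AND FURTHER DEVELOPMENTS

Under A1–A5, the consistency theorem of [11] follows from the identity (2.3), the uniform convergence of $m$ ordinary kernel estimates, and Fatou's lemma. The proof needs no derivative of $f$, no lower bound on a density, no convergence of gradients or Hessians, and no relation between $A_n$ and $h_n$. It says nothing about the Hessian of $J_n$ or the limiting distribution of the estimator, neither of which is part of that theorem. The finite support of the design is used in Lemma 3.1 and in the bound (2.2), and the bandwidth must not depend on $\theta$ for the entropies to cancel. General design measures, and bandwidths selected by cross-validation at each $\theta$, would require further arguments.
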